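# Vertex Counts Measure Estimation Error in Censored Kernel Quantile Regression with a First-Order Sobolev Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solution of censored kernel quantile regression is a piecewise linear surface in the regularization parameter $\lambda$ and the quantile level $\tau$. We ask how many vertices this surface has and where they lie. We treat the first-order Sobolev kernel on ordered covariates, central quantile levels, survival densities bounded above and below, and finitely many censoring times. The censoring weights may be estimated in a correct parametric model. With probability tending to one, the surface then has $n^{2+o(1)}$ vertices. Between two dyadic values of $\lambda$ in $[n^{-1+\gamma},n^{1-\gamma}]$, the number of vertices is, up to logarithmic factors, $n^2$ times the larger of the two estimation errors. This holds when the values differ by a factor of at least $\log^5n$, and either the smaller one undersmooths or the bias doubles between them. Under a corresponding condition on the bias, choosing $\lambda$ where the vertices are fewest attains the best error on this grid, up to logarithmic factors.

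**Key words and phrases:** Censored kernel quantile regression; Path complexity; Solution surface; Tuning parameter selection.

## 1 Introduction

A regression analysis of survival data usually aims at the conditional survival function $S(t|x)$. Shin, Zhang and Wu (2017) estimate it by censored kernel quantile regression (CKQR): they fit kernel quantile regressions with inverse censoring weights and invert the fit in the quantile level. They show that the coefficients are jointly piecewise linear in $(\lambda,\tau)$. The plane is thus cut into convex polygons, whose vertices their algorithm enumerates. For 120 uncensored lung cancer patients it reported 38,777 vertices. The $\lambda$-coordinates of the vertices then serve as the grid for cross validation.

Earlier counts concern paths in one parameter. Portnoy (1991) bounded the number of breakpoints of linear quantile regression by $O_p(n\log n)$. Support vector machine and lasso paths can be exponentially long (Gärtner, Jaggi and Maria (2012); Mairal and Yu (2012)), although the lasso path has polynomial length after a random perturbation (Li and Singer (2018)). Kernel quantile regression paths were computed by Li, Liu and Zhu (2007), Takeuchi, Nomura and Kanamori (2009) and Rosset (2009). The first of these papers reports that the number of breakpoints is empirically a small multiple of $n$. Shin, Wu and Zhang (2014) discuss the cost of a two-parameter algorithm for weighted support vector machines. We know of no proved order for the size of such a surface on random data.

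We ask where the vertices lie and whether their positions carry statistical information. We answer for the first-order Sobolev kernel and central quantile levels, with densities bounded above and below and finitely many censoring times. Under the conditions of Section 3, the number of vertices in a band of $\lambda$ values is

$$n^2\times(\text{estimation error in the band}),$$

up to logarithmic factors. The surface is therefore simplest where the estimator is best. For smooth, nonconstant quantile functions of an equally spaced covariate, only $n^{8/5+o(1)}$ of its $n^{2+o(1)}$ vertices lie near the optimal $\lambda$.

Section 2 defines the surface and Section 3 states the counts. Section 4 draws consequences for tuning, and Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

## 2 The Solution Surface

We observe $Y_k=\min(T_k,C_k)$ and $\delta_k=1\{T_k\le C_k\}$ at fixed, distinct covariates $x_1,\dots,x_n$. All the $T_k$ and $C_k$ are independent. Let $F_k$ be the distribution function of $T_k$, let $q_k(\tau)$ be its $\tau$th quantile, and put $G(t|x_k)=P(C_k\ge t)$. Given an estimate $\hat G$, the CKQR uses the weights $w_k=\delta_k/\hat G(Y_k|x_k)$ and minimizes

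$$\sum_{k=1}^n w_k\rho_\tau\{Y_k-\beta_0-g(x_k)\}+\frac\lambda2\|g\|_{\mathcal H_K}^2,\qquad \rho_\tau(t)=t(\tau-1\{t<0\}).$$

We take $K(x_k,x_l)=\min(k,l)/n$. For $x_k=k/n$ this is the first-order Sobolev kernel $\min(x,x')$, with penalty $\int g'^2$. For any other design, in any dimension, it is that kernel applied to ranks in an ordering of the covariates chosen without the responses.

Write $f_k=\beta_0+g(x_k)$ and $m=(n\lambda)^{1/2}$. The penalty becomes $\frac12m^2\sum_{k<n}(f_{k+1}-f_k)^2$. Let $(Lf)_k=\sum_{l:|l-k|=1}(f_k-f_l)$. Since $Y_k=T_k$ whenever $w_k>0$, a vector $f$ is a solution exactly when

$$m^2Lf=\theta,\qquad \theta_k=w_k(\tau-u_k),\tag{1}$$

where $u_k=1$ if $T_k<f_k$, $u_k=0$ if $T_k>f_k$, and $u_k\in[0,1]$ if $T_k=f_k$. These cases divide the uncensored observations into the left, right and elbow sets $\mathcal L,\mathcal R,\mathcal E$. Summing (1) gives

$$\sum_k w_ku_k=\tau\sum_k w_k.\tag{2}$$

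For a fixed division with $\mathcal E\ne\emptyset$, both $\lambda f$ and $\theta$ are affine in $(\lambda,\tau)$. The sign constraints on $\mathcal L\cup\mathcal R$, taken as weak inequalities, and the constraints $0\le u_k\le1$ on $\mathcal E$ therefore define a convex polygon. The polygons with nonempty interior are the regions $\mathcal S^\ell$ of Shin, Zhang and Wu (2017), and a *vertex* is a corner of one of them.

Fix $\tau_*\in(0,1/2)$ and put $\mathcal T=[\tau_*,1-\tau_*]$. Let $V(\lambda,\lambda')$ be the number of vertices in $[\lambda,\lambda']\times\mathcal T$, and let $V(0,\infty)$ be the number in $(0,\infty)\times\mathcal T$.

## 3 Counting the Vertices

### 3.1 The Whole Range of $\lambda$

**Theorem 1.** *Consider the kernel of Section 2, and suppose that*

*(A1) each $T_k$ takes values in $[0,1]$ and has a density there between constants $\underline p>0$ and $\bar p$;*

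*(A2) the censoring times lie in a fixed set $0<t_1<\dots<t_J=1$, and $G=G_{\vartheta_0}$ belongs to a family $\{G_\vartheta\}$ indexed by a fixed bounded subset of a Euclidean space. Each $G_\vartheta(\cdot|x)$ is constant on the intervals $(t_{j-1},t_j]$, where $t_0=0$, has values in $[1/W,1]$ there for a constant $W$, and is uniformly Lipschitz in $\vartheta$;*

*(A3) $\hat G=G_{\hat\vartheta}$, where $\hat\vartheta-\vartheta_0=O_p(n^{-1/2})$, and $\hat\vartheta$ uses the responses only through the $\delta_k$ and the intervals containing the $Y_k$.*

*Then $EV(0,\infty)\le Cn^2\log n$, and $P\{V(0,\infty)\ge n^{2-\zeta}\}\to1$ for every $\zeta>0$.*

Condition (A1) imposes no relation between $F_1,\dots,F_n$. Condition (A2) describes withdrawal at scheduled visits, and $J=1$ means no censoring. Condition (A3) allows a known $G$. After truncation to the parameter set, it also allows the Kaplan–Meier estimator when censoring does not depend on the covariates, and maximum likelihood in a regular discrete-time proportional hazards model.

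### 3.2 Vertex Counts and Estimation Error

For our kernel the solution $\hat f(\lambda,\tau)$ is nondecreasing in $\tau$ (Lemma 1), so its inverse gives a proper survival function estimate $\hat S_\lambda$. We measure its error by

$$\mathrm{Err}(\lambda)=\frac1n\sum_{k=1}^n\int_{\mathcal T}|\hat f_k(\lambda,\tau)-q_k(\tau)|\,d\tau .$$

This is the average area between the estimated and true survival curves, over survival probabilities in $\mathcal T$.

The population fit $\bar f(\lambda,\tau)$ minimizes $\sum_kE\rho_\tau(T_k-f_k)$ plus the same penalty. It solves $m^2L\bar f=\bar\theta$, where $\bar\theta_k=\tau-F_k(\bar f_k)$. Define the bias and the noise level by

$$B(\lambda)=\frac1n\int_{\mathcal T}\|\bar\theta(\lambda,\tau)\|_1\,d\tau,\qquad v(\lambda)=m^{-1/2}=(n\lambda)^{-1/4},$$

and put $r=B+v$. Fix $\gamma\in(0,1)$, and let $\Lambda$ be the set of integer powers of two in $[n^{-1+\gamma},n^{1-\gamma}]$.

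**Theorem 2.** *Under the conditions of Theorem 1 there are constants $c,C>0$ such that, with probability tending to one, the following hold for all $\lambda,\lambda'\in\Lambda$.*

*(i) $c\,r(\lambda)/\log n\le \mathrm{Err}(\lambda)\le C\,r(\lambda)\sqrt{\log n}$.*

*(ii) If $\lambda'>\lambda$, then $V(\lambda,\lambda')\le Cn^2\{v(\lambda)+B(\lambda')\}\log^{11}n$.*

*(iii) If $\lambda'\ge\lambda\log^5n$, then $V(\lambda,\lambda')\ge cn^2\{v(\lambda)+|B(\lambda')-B(\lambda)|\}/\log n$.*

We write $\approx$ for equality up to a factor bounded by a fixed power of $\log n$.

**Corollary 1.** *On the event of Theorem 2, let $\lambda,\lambda'\in\Lambda$ satisfy $\lambda'\ge\lambda\log^5n$ and*

$$B(\lambda)\le v(\lambda)\quad\text{or}\quad B(\lambda)\le B(\lambda')/2.\tag{3}$$

*Then*

$$V(\lambda,\lambda')\approx n^2\max\{\mathrm{Err}(\lambda),\mathrm{Err}(\lambda')\}.$$

An informal picture explains the formula. Each uncensored observation traces the curve $\tau=1-\hat S_\lambda(Y_k|x_k)$, and two such curves cross at a vertex. There are about $n$ curves, spaced $1/n$ apart. If they move relative to each other by about the estimation error, there are $n^2\,\mathrm{Err}$ crossings.

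The main work is to rule out many further crossings caused by small oscillations of the curves. Their speed depends on the gaps between elbow points, which convergence rates for $\hat f$ do not control. We bound these gaps by reading (1) as an unstable recursion.

### 3.3 Smooth Quantile Functions

Let $\kappa$ be the smallest power of two that is at least $\log^5n$.

**Corollary 2.** *In addition to the conditions of Theorem 1, let $x_k=k/n$ and $q_k(\tau)=q(x_k,\tau)$. Suppose that $q$ has two derivatives in $x$, bounded on $[0,1]\times\mathcal T$, and is nonconstant in $x$ for a set of $\tau\in\mathcal T$ of positive measure. Then $B(\lambda)\asymp\lambda/n$ for $\lambda\le n$. If $\lambda=n^{a+o(1)}$ is a power of two and $-1<a<1$, then*

$$\frac{\log V(\lambda,\kappa\lambda)}{\log n}\to\max\Big\{\frac{7-a}4,\ 1+a\Big\}\quad\text{in probability.}$$

The exponent approaches $2$ at both ends of the range. Its minimum, $8/5$, is at $a=3/5$, where the error also has its smallest order, $n^{-2/5+o(1)}$.

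## 4 Tuning $\lambda$

In the setting of Corollary 2, the grid of vertex coordinates, counted with multiplicity, is sparsest on the logarithmic scale near the optimal $\lambda$. The optimal band holds a fraction $n^{-2/5+o(1)}$ of it. This suggests using the counts themselves. Let $\hat\lambda$ minimize $V(\lambda,\kappa\lambda)$ over those $\lambda\in\Lambda$ for which $\kappa\lambda\in\Lambda$.

**Corollary 3.** *Under the conditions of Theorem 1, suppose that every such $\lambda$ satisfies (3) with $\lambda'=\kappa\lambda$. Then, with probability tending to one,*

$$\mathrm{Err}(\hat\lambda)\approx\min_{\lambda\in\Lambda}\mathrm{Err}(\lambda).$$

The condition holds for large $n$ if $B(\lambda)\asymp(\lambda/n)^\beta$ on $\Lambda$ for some unknown $\beta>0$. The rule needs neither refitting nor a density estimate. It is a combinatorial counterpart of the quasi-optimality principle, which chooses $\lambda$ where the fit changes least (Tikhonov and Glasko (1965); Bauer and Reiß (2008)).

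## 5 Discussion

Our proofs use two features of the first-order Sobolev kernel: the fit is monotone in $\tau$, and (1) is a second-order recursion. The Gaussian kernel used by Shin, Zhang and Wu (2017) has neither, and we prove nothing for it. Extreme quantile levels and continuous censoring distributions are also not covered. We have not optimized the logarithmic factors, and we make no claim about the finite-sample performance of $\hat\lambda$.

## Supplementary Materials

The constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is large. A *run* is a set of consecutive indices. We assume that some observation is uncensored, since otherwise there are no vertices.

### S1 Deterministic Facts

If $A=\{k:e_k>0\}$ is nonempty, the terms inside $A$ cancel and

$$\sum_{k\in A}(Le)_k\ge0,\quad\text{strictly unless }A=\{1,\dots,n\}.\tag{S1}$$

The same holds for each maximal run of $A$. Part (b) of the next lemma is an instance of the non-crossing property of submodular penalties (Ghoshal and Chatterjee (2026)).

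**Lemma 1.** *(a) Every solution lies in $[0,1]^n$ and has $\max f-\min f\le Wn/\lambda$.*

*(b) For fixed $\lambda$, solutions $f,f'$ at levels $\tau<\tau'$ satisfy $f\le f'$.*

*(c) The solutions at one point $(\lambda,\tau)$ differ by constants, and at most two have a nonempty elbow. Outside a finite set of $\tau$ there is at most one solution.*

*Proof.* (a) On $A=\{k:f_k>1\}$ we have $\sum_A\theta_k=(\tau-1)\sum_Aw_k$. This is nonpositive, and it is negative if $A$ contains every index. By (S1), $A$ is empty. The lower bound is symmetric. Summing the first $k$ equations of (1) gives $m^2|f_{k+1}-f_k|\le Wn$.

(b) On $A=\{k:f_k>f'_k\}$ we have $u_k\ge u_k'$, so $\sum_A(\theta_k-\theta'_k)\le(\tau-\tau')\sum_Aw_k$. Again $A$ is empty.

(c) The penalty is strictly convex modulo constants. The solutions therefore form an interval of shifts with a common $\theta$. An elbow point of an interior solution would need both $u_k=0$ and $u_k=1$. Interior solutions thus have an empty elbow, and (2) confines their $\tau$ to a finite set. ∎

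The proofs of (b), (c) and the bound on $\max f-\min f$ remain valid when some $u_k$ are frozen at $0$ or $1$, which makes their loss terms linear. The proof of (b) also applies when one coordinate of $f$ is held fixed and its equation is dropped.

Put $\nu=\tau_*/(2\bar p)$. Part (c) of the next lemma is the standard $L^1$ contraction argument (Brezis and Strauss (1973)).

**Lemma 2.** *Let $\tau,\tau'\in\mathcal T$.*

*(a) The coordinates of $q(\tau)$ and $\bar f(\lambda,\tau)$ lie in $[2\nu,1-2\nu]$.*

*(b) $\underline p\,\|\bar f(\lambda,\tau)-\bar f(\lambda',\tau')\|_\infty\le|\tau-\tau'|+|1-\lambda/\lambda'|$.*

*(c) If $\lambda\le\lambda'$, then $(\lambda/\lambda')B(\lambda')\le B(\lambda)\le2B(\lambda')$. Also $\|\bar\theta\|_1\le m^2\|Lq\|_1$.*

*Proof.* At a maximal coordinate $(L\bar f)_k\ge0$, so $F_k(\bar f_k)\le\tau$ and $\bar f_k\le1-2\nu$. The other bounds in (a) are similar.

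For $e=\bar f-\bar f'$ we have

$$m^2Le=(\bar\theta-\bar\theta')+(1-\lambda/\lambda')\bar\theta'.$$

At a positive maximum of $e$ the left side is nonnegative, while $\bar\theta_k-\bar\theta_k'\le\tau-\tau'-\underline p\,e_k$ and $|\bar\theta_k'|\le1$. A negative minimum is symmetric. This gives (b).

Now take $\tau=\tau'$, multiply the display by $\operatorname{sgn}e$, and sum. Since $\langle\operatorname{sgn}e,Le\rangle\ge0$, we get $\|\bar\theta-\bar\theta'\|_1\le(1-\lambda/\lambda')\|\bar\theta'\|_1$, which gives the bounds on $B$. The same step applied to $m^2L(\bar f-q)=\bar\theta-m^2Lq$ gives the last bound. ∎

### S2 A Counting Formula

Call an uncensored $k$ *critical* for a solution if $f_k=T_k$ and $u_k\in\{0,1\}$. At a vertex, constraints belonging to two different observations are tight. Every vertex therefore carries a solution with two critical observations. We count such solutions by the area formula, as in the Kac–Rice method (Azaïs and Wschebor (2009)).

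Condition on the $\delta_k$ and on the intervals containing the $Y_k$. By (A1)–(A3), the weights are then fixed, and the uncensored $T_k$ are independent with densities at most $C$.

Fix uncensored $i\ne j$ and one of the four values of $(u_i,u_j)\in\{0,1\}^2$. Let $\Sigma$ be the set of $(\lambda,\tau,f)$ that satisfy (1) with $u_i,u_j$ frozen at these values, whatever $f_i$ and $f_j$ are. This set does not depend on $(T_i,T_j)$. The solutions for which $i$ and $j$ are critical, with the chosen values, are the points of $\Sigma$ with $(f_i,f_j)=(T_i,T_j)$.

Partition $\Sigma$ into finitely many pieces by the signs of $T_k-f_k$ for the other uncensored $k$. On a piece, let $E$ be the set of these $k$ with $f_k=T_k$. Each piece is smoothly parametrized by $\lambda$ and a second parameter $s$, as follows. We write $H=-\lambda\,\partial_\lambda f$.

* If $E\ne\emptyset$, take $s=\tau$. Let $I_Ef$ interpolate $f|_E$ linearly and be constant beyond the extreme points of $E$. Let $M=(m^2L_{E^cE^c})^{-1}$, extended by zeros. Then $f=I_Ef+M\theta$, so $\partial_sf=Mw$ and $H=f-I_Ef$.
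* If $E=\emptyset$, then (2) fixes $\tau$. Take $s=f_1$. Then $\partial_sf=\mathbf 1$ and $H=f-f_1\mathbf 1$.

The matrix $m^2M$ is the Green function of the path killed on $E$. Its $(k,l)$ entry vanishes unless $k$ and $l$ lie in the same maximal run of $E^c$. In that case it lies between $0$ and the length of the run, and it is at least $1/2$ when $k=l$. In particular $\partial_sf\ge0$ on every piece. We also have $\|H\|_\infty\le\max f-\min f$.

Let $\Sigma'\subset\Sigma$ be a Borel set chosen without using $(T_i,T_j)$. Condition also on the other observations, and apply the area formula to $(\lambda,s)\mapsto(f_i,f_j)$ on each piece. The expected number of points of $\Sigma'$ with $(f_i,f_j)=(T_i,T_j)$ is at most

$$C\int_{\Sigma'}\big(|H_j|\,\partial_sf_i+|H_i|\,\partial_sf_j\big)\,ds\,\frac{d\lambda}{\lambda}.\tag{S2}$$

For fixed $\lambda$, Lemma 1(b,c) shows that the points $(\tau,f)$ of $\Sigma$ are totally ordered coordinatewise. The pieces are disjoint segments in this ordered set, so their ranges of $f_k$ overlap only at endpoints. Hence, summing over pieces, for each $k$ and each interval $A$,

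$$\int1\{f_k\in A\}\,\partial_sf_k\,ds\le|A|.\tag{S3}$$

**Proof of the upper bound in Theorem 1.** Let $i$ be critical at a level in $\mathcal T$. Then $\tau_*\le|\theta_i|=m^2|(Lf)_i|\le2m^2$, so $\lambda\ge\tau_*/(2n)$. Take $\Sigma'$ to be the part of $\Sigma$ where this holds, $\tau\in\mathcal T$, and $f\in[0,1]^n$. By (S2) and (S3), the expected number of solutions with two critical observations is at most

$$Cn^2\int_{\tau_*/(2n)}^\infty\min(1,Wn/\lambda)\,\frac{d\lambda}\lambda\le Cn^2\log n.\qquad∎$$

**Lemma 3.** *Almost surely, no solution has three critical observations, and every point of $(0,\infty)\times\mathcal T$ carrying a solution with two critical observations is a vertex.*

*Proof.* Freeze three of the $u_k$. The resulting set is again a finite union of smooth two-dimensional pieces. Its image in the three corresponding coordinates of $f$ has Lebesgue measure zero, which proves the first claim.

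Now let a solution have exactly two critical observations, and consider the polygon of its division $(\mathcal L,\mathcal R,\mathcal E)$. Exactly two of the affine constraints are tight at the point. If their gradients were linearly dependent, both would vanish along a line through it. There would then be infinitely many solutions with two critical observations and $\tau\in\mathcal T$. The preceding proof shows that this has probability zero. The polygon is therefore locally a wedge with its corner at the point. ∎

### S3 Location of the Fit

From now on $\lambda\in[n^{-1+\gamma},n^{1-\gamma}]$ and $\tau\in\mathcal T$, so $n^{\gamma/2}\le m\le n^{1-\gamma/2}$. Let $w_k^0=\delta_k/G(Y_k|x_k)$, and note that $E(w_k^0|T_k)=1$. Let $\mathcal C$ consist of the vectors $q(\tau)$ and the vectors $(\bar f_k(\lambda,\tau)+\alpha_0+\alpha_1k)_k$ with $|\alpha_0|,|\alpha_1|\le n^2$. The word "between" includes endpoints.

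**Lemma 4.** *There is a constant $D$ such that, with probability tending to one, $\max_k|w_k-w_k^0|\le\sqrt{\log n/n}$ and, for all runs $I$ and all $g,g'\in\mathcal C$,*

$$\Big|\sum_I(w_k-1)\Big|+\Big|\sum_I\big(w_k1\{T_k\le g_k\}-F_k(g_k)\big)\Big|\le D\sqrt{|I|\log n},\tag{S4}$$

$$\#\{k\in I:T_k\text{ is between }g_k\text{ and }g'_k\}\le2\bar p\sum_I|g_k-g'_k|+D\log n.\tag{S5}$$

*Proof.* The first claim follows from (A2) and (A3). By Lemma 2(b) and (A1), polynomially many brackets of width $1/n$ cover $\mathcal C$. For each run and each bracket endpoint, Hoeffding's inequality gives (S4) with $w^0$ in place of $w$. For each pair of brackets, the Chernoff bound gives (S5). Take a union bound, and pass to all of $\mathcal C$ by monotonicity of the indicators. Replacing $w^0$ by $w$ changes each sum by at most $|I|\sqrt{\log n/n}\le\sqrt{|I|\log n}$. ∎

Put $\epsilon=\epsilon(\lambda)=D(1+1/\underline p)\sqrt{\log n/m}$, which tends to zero uniformly.

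**Lemma 5.** *On the event of Lemma 4, every solution satisfies*

*(a) $\|f-\bar f\|_\infty\le\epsilon$;*

*(b) $|\mathcal E|\le Cn\,m^{-4/5}\log n$;*

*(c) $\#\{k:T_k\text{ is between }f_k\text{ and }q_k\}\le C\|f-q\|_1+Cn\,m^{-4/5}\log n$.*

*Proof.* (a) Let $\Delta=(D/\underline p)\sqrt{\log n/m}$ and $e=f-\bar f-\Delta$. Suppose that $e$ has a positive maximum at $k^*$, and let $I$ be the maximal run around $k^*$ on which $e>0$. There $u_k\ge1\{T_k\le\bar f_k+\Delta\}$. By (S4), every run $I'\subset I$ satisfies

$$m^2\sum_{I'}(Le)_k\le D\sqrt{|I'|\log n}-\underline p\,\Delta|I'|.$$

Taking $I'=I$ and using (S1) gives $|I|\le m<n$. Thus $I$ has a neighbor at which $e\le0$, say on the right. For $j\in I$ with $j\ge k^*$,

$$e_j-e_{j+1}\le\sum_{k=k^*}^j(Le)_k\le Dm^{-2}\sqrt{m\log n}.$$

Adding at most $m$ such terms gives $e_{k^*}\le D\sqrt{\log n/m}$. The lower bound is symmetric.

(b,c) Divide the indices into at most $2n/b_0$ runs of length at most $b_0=\lceil m^{4/5}\rceil$. By (a),

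$$1\{T_k\le\bar f_k-2\epsilon\}\le u_k\le1\{T_k\le\bar f_k+\epsilon\}.$$

By (S4), the partial sums of $\theta-\bar\theta$ within one run are at most $D\sqrt{b_0\log n}+2\bar p\,\epsilon b_0\le C\sqrt{b_0\log n}$ in absolute value. Now sum $m^2L(f-\bar f)=\theta-\bar\theta$ twice. On the run, $f$ is within

$$\eta_0=Cb_0^{3/2}m^{-2}\sqrt{\log n}\le Cb_0^{-1}\sqrt{\log n}$$

of a vector $g\in\mathcal C$ that equals $\bar f$ plus an affine function. By (S5), at most $C\log n$ indices in the run have $|T_k-g_k|\le\eta_0$. These include all its elbow points, which gives (b). Any other $T_k$ between $f_k$ and $q_k$ is between $g_k$ and $q_k$, so another use of (S5) gives (c). ∎

### S4 Gaps in the Elbow

Put $b=2\lceil m\log n\rceil$, $\ell=b\lceil\log n\rceil$ and $\eta=n^{-5}$. The anti-concentration step below follows the idea of Erdős (1945) for the Littlewood–Offord problem.

**Lemma 6.** *With probability tending to one, for every solution, every run of $\ell$ indices in $\{2,\dots,n-1\}$ contains an uncensored $k$ with $|T_k-f_k|\le\eta$.*

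*Proof.* *Step 1: reduction to a fixed recursion.* Work on the event of Lemma 4, and suppose that the claim fails on a run $I$ starting at $k_0$. Write $w_k(\vartheta)=\delta_k/G_\vartheta(Y_k|x_k)$. With $\vartheta=\hat\vartheta$, the solution satisfies

$$z_{k+1}=2z_k-z_{k-1}+m^{-2}w_k(\vartheta)\big(1\{T_k\le z_k\}-\tau\big),\qquad k\in I.\tag{S6}$$

Round $(z_{k_0-1},z_{k_0},\lambda,\tau,\vartheta)$ to a deterministic net of mesh $n^{-10}$, rounding $\lambda$ down. While the indicators at uncensored indices remain unchanged, the new trajectory differs from $f$ by at most $Cn^{-7}<\eta$. By induction they remain unchanged throughout $I$.

By Lemmas 2(b) and 5(a), the new trajectory stays within $2\epsilon$ of $\bar f$ for $\ell$ steps, where all three quantities are now taken at the rounded parameters. There are polynomially many choices of $k_0$ and of the net point. It suffices to show that, for each fixed choice, this has probability at most $(C/\log n)^{\log n}$.

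*Step 2: one block.* Split the $\ell$ steps into $\lceil\log n\rceil$ blocks of length $b$, and condition on the observations preceding a block. We show that the trajectory stays within $2\epsilon$ of $\bar f$ through the block with conditional probability at most $C/\log n$. This will complete the proof.

Call an observation *low* if it is uncensored with $T_k<\nu$, and *high* if it is uncensored with $T_k>1-\nu$. Each has probability at least $\pi=\underline p\nu/W$. We can therefore generate each observation in the first half of the block as follows. With probability $2\pi$ its index is *free*, and a fair coin chooses between an independently drawn low version and high version. Otherwise the observation is drawn from the remainder of its law. The number $N$ of free indices is at least $\pi b/2$, except with probability $e^{-cb}$.

Condition on everything except the coins. Modify (S6) by setting the indicator at a free index to $1$ for the low version and $0$ for the high one. By Lemma 2(a), this does not alter a trajectory that stays within $2\epsilon$ of $\bar f$.

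Changing one coin from high to low raises the second difference at that index by at least $m^{-2}$, because both weights are at least one. At later indices the forcing term is nondecreasing in $z_k$. The difference between the two trajectories therefore grows by at least $m^{-2}$ at each later step. The final value in the block rises by at least $b/(2m^2)$.

Generate the coins by ordering the free indices uniformly at random and making the first $N_-$ of them low, where $N_-$ is an independent $\mathrm{Bin}(N,1/2)$ variable. Given the order, at most $1+8\epsilon m^2/b$ values of $N_-$ put the final value in a prescribed interval of length $4\epsilon$. Each value has probability at most $N^{-1/2}$. The probability for the block is thus at most

$$e^{-cb}+Cb^{-1/2}(1+\epsilon m^2/b)\le C/\log n.\qquad∎$$

### S5 Proof of Theorem 2(ii)

Let $\Omega$ be the intersection of the events of Lemmas 4 and 6, and let $\mu,2\mu\in\Lambda$. In (S2), take $\Sigma'$ to be the set of points of $\Sigma$ over $[\mu,2\mu]\times\mathcal T$ at which

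* $\|f-\bar f\|_\infty\le\epsilon$, and
* every run of $3\ell$ indices in $\{2,\dots,n-1\}$ contains an uncensored $k\ne i,j$ with $|T_k-f_k|\le\eta$.

This set does not depend on $(T_i,T_j)$. On $\Omega$ it contains every point that we need to count. We split the integral into two parts.

First consider the points at which $0<|T_k-f_k|\le\eta$ for some uncensored $k\ne i,j$. Then $k\notin E$, and the description of the pieces gives $\partial_sf_i,\partial_sf_j\le2Wn^2\partial_sf_k$. Also $\|H\|_\infty\le1$. Applying (S3) for each $k$, these points contribute at most $Cn^3\eta=Cn^{-2}$.

At the remaining points $E\neq\emptyset$, and every run of $E^c$ has length at most $4\ell$. Hence $s=\tau$, and every coordinate of $\partial_sf=Mw$ is at most $C\ell^2/m^2\le C\log^4n$. Since $\bar f-I_E\bar f=M\bar\theta$, we also have

$$|H_j|\le2\epsilon+\frac{4\ell}{m^2}\sum_{k:|k-j|\le4\ell}|\bar\theta_k|,$$

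and likewise for $H_i$. The right side is deterministic, and its sum over $j$ is at most $2n\epsilon+C\|\bar\theta\|_1\log^4n$.

By Lemma 1(c), almost every $(\lambda,\tau)$ carries at most one point of $\Sigma$. Summing (S2) over $i$, $j$ and $(u_i,u_j)$, and using Lemma 2(c), gives

$$E\{V(\mu,2\mu)1_\Omega\}\le Cn^2\{v(\mu)+B(2\mu)\}\log^8n.$$

There are $O(\log n)$ dyadic bands. By Markov's inequality, with probability tending to one no count exceeds its bound by more than a factor $\log^2n$. Sum over the bands in $[\lambda,\lambda']$, using $v(\mu)\le v(\lambda)$ and $B(2\mu)\le2B(\lambda')$. ∎

### S6 The Lower Bounds

For two families of vectors indexed by $\tau\in\mathcal T$, define the pseudometric

$$d(g,g')=\frac1n\int_{\mathcal T}\sum_kw_k\big|1\{T_k\le g_k(\tau)\}-1\{T_k\le g'_k(\tau)\}\big|\,d\tau.$$

Write $\hat f_\lambda=\hat f(\lambda,\cdot)$ and $\bar f_\lambda=\bar f(\lambda,\cdot)$. The next lemma is analogous to the bound of Spearman's footrule by the number of inversions (Diaconis and Graham (1977)).

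**Lemma 7.** *Let $e^*$ be the largest elbow size over $[\lambda,\lambda']\times\mathcal T$. Almost surely,*

$$n\,d(\hat f_\lambda,\hat f_{\lambda'})\sum_kw_k\le W^2\{4V(\lambda,\lambda')+ne^*\}.$$

*Proof.* Fix an uncensored $i$. At $(\mu,\tau)$, let $f^{(i)}$ minimize the objective subject to $f_i=T_i$. It is unique, continuous in $(\mu,\tau)$, and nondecreasing in $\tau$. Hence

$$U_i(\mu,\tau)=\tau-n\mu\,(Lf^{(i)})_i/w_i$$

is continuous and strictly increasing in $\tau$.

The minimum of the objective subject to $f_i=t$ is convex in $t$. Its subdifferential at $T_i$ is $\{w_i(u-U_i):0\le u\le1\}$. Every solution therefore has $f_i<T_i$ if $U_i<0$, and $f_i\ge T_i$ if $U_i>0$. If $U_i=0$, then $f^{(i)}$ is a solution for which $i$ is critical. The function

$$\tau_i(\mu)=\tau_*+\big|\{\tau\in\mathcal T:U_i(\mu,\tau)<0\}\big|$$

is continuous, and $n\,d(\hat f_\lambda,\hat f_{\lambda'})=\sum_iw_i|\tau_i(\lambda)-\tau_i(\lambda')|$.

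Suppose that $\tau_i(\lambda)\ne\tau_i(\lambda')$. Choose a closed subinterval of $[\lambda,\lambda']$ at whose ends $\tau_i$ takes these two values, and inside which it lies strictly between them. Along the resulting arc $(\mu,\tau_i(\mu))$ we have $U_i=0$. Thus $f^{(i)}$ is a continuously varying solution for which $i$ is critical.

Let $V_i$ be the number of $j\ne i$ that are critical somewhere on the arc. For any other uncensored $j\neq i$, the disjoint open conditions $T_j<f_j$, $T_j>f_j$ and $0<u_j<1$ cover the arc. One of them therefore holds throughout, and the third holds for at most $e^*$ indices. Comparing (2) at the two ends gives

$$|\tau_i(\lambda)-\tau_i(\lambda')|\sum_kw_k\le W(V_i+e^*).$$

By Lemma 3, each ordered pair $(i,j)$ counted in $\sum_iV_i$ gives a vertex. By Lemmas 1(c) and 3, a vertex arises from at most four ordered pairs. Multiply the last display by $w_i\le W$ and sum over $i$. ∎

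**Lemma 8.** *With probability tending to one, $d(\hat f_\lambda,g)\ge c\,v(\lambda)/\sqrt{\log n}$ for all $\lambda\in\Lambda$ and all $g\in\{q\}\cup\{\bar f_{\lambda'}:\lambda'\in\Lambda\}$.*

*Proof.* Fix $\lambda$, $g$ and $\tau$, and take $\lfloor n/b\rfloor$ disjoint runs of length $b$. For one run $I$, let $\psi$ equal $2\min(j,b-j)/b$ at its $j$th index and vanish outside $I$. Then $0\le\psi\le1$ and $\|L\psi\|_1\le C/b$. Put

$$Z=\sum_I\psi_kw_k^0\big(\tau-1\{T_k\le g_k\}\big)-m^2\langle L\psi,\bar f\rangle.$$

The last term is deterministic. The summands are independent and bounded. Their total variance is at least $cb$, because low and high observations each have probability at least $\pi$. By the Berry–Esseen theorem, $P(|Z|\ge c_1\sqrt b)\ge3/4$ for some constant $c_1>0$.

The runs are independent. Thus, except with probability $e^{-cn/b}$, at least half of them have $|Z|\ge c_1\sqrt b$. By Fubini's theorem and Markov's inequality, this holds on at least half of $\mathcal T$, except with probability $2e^{-cn/b}$. A union bound covers all $O(\log^2n)$ choices of $(\lambda,g)$.

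By (1), $\langle\psi,\theta\rangle=m^2\langle L\psi,f\rangle$. On the event of Lemma 4, Lemma 5(a) therefore gives

$$\sum_Iw_k\big|u_k-1\{T_k\le g_k\}\big|\ge|Z|-\frac{Cm^2\epsilon}b-b\sqrt{\frac{\log n}n}=|Z|-o(\sqrt b).$$

For the levels just described, the sum over the runs is at least $cn/\sqrt b$. Replacing $u_k$ by $1\{T_k\le f_k\}$ changes it by at most $W|\mathcal E|$, which is $o(n/\sqrt b)$ by Lemma 5(b). Integrate over $\tau$. ∎

**Proof of Theorem 2(i).** Lemma 5(a) and (A1) give

$$B(\lambda)/\bar p-\epsilon\le\mathrm{Err}(\lambda)\le B(\lambda)/\underline p+\epsilon.$$

This proves the upper bound. It also proves the lower bound when $B(\lambda)\ge2\bar p\epsilon$. Otherwise $r(\lambda)\le Cv(\lambda)\sqrt{\log n}$, and Lemmas 5(c) and 8 give

$$\mathrm{Err}(\lambda)\ge c\,d(\hat f_\lambda,q)-Cm^{-4/5}\log n\ge c\,v(\lambda)/\sqrt{\log n}\ge c\,r(\lambda)/\log n.\qquad∎$$

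**Proof of Theorem 2(iii).** Lemma 5(a) and (S5) give $d(\hat f_\mu,\bar f_\mu)\le C\epsilon(\mu)$ for all $\mu\in\Lambda$. Since $\lambda'\ge\lambda\log^5n$, we have $\epsilon(\lambda')\le Cv(\lambda)\log^{-3/4}n$. Lemma 8 with $g=\bar f_{\lambda'}$ and the triangle inequality yield

$$d(\hat f_\lambda,\hat f_{\lambda'})\ge c\,v(\lambda)/\sqrt{\log n}.\tag{S7}$$

With $w^0$ in place of $w$, $d(\bar f_\lambda,\bar f_{\lambda'})$ is an average of independent bounded variables. Its mean is

$$\frac1n\int_{\mathcal T}\|\bar\theta(\lambda,\tau)-\bar\theta(\lambda',\tau)\|_1\,d\tau\ge|B(\lambda')-B(\lambda)|.$$

Apply Hoeffding's inequality, the bound on $w-w^0$, and the triangle inequality. With probability tending to one, for all pairs $\lambda<\lambda'$ in $\Lambda$,

$$d(\hat f_\lambda,\hat f_{\lambda'})\ge|B(\lambda')-B(\lambda)|-C\epsilon(\lambda).\tag{S8}$$

Use (S8) when its first term is at least twice its second, and (S7) otherwise. In both cases

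$$d(\hat f_\lambda,\hat f_{\lambda'})\ge c\{v(\lambda)+|B(\lambda')-B(\lambda)|\}/\log n.$$

Finally, $\sum_kw_k\ge n/2$ by (S4), and $e^*=o\{nv(\lambda)/\log n\}$ by Lemma 5(b). Lemma 7 completes the proof. ∎

**Proof of the lower bound in Theorem 1.** Apply Theorem 2(iii) to the smallest and largest elements of $\Lambda$. With probability tending to one, $V(0,\infty)\ge cn^{2-\gamma/4}/\log n$. The number $\gamma$ can be taken arbitrarily small. ∎

### S7 Proofs of the Corollaries

**Corollary 1.** Either alternative in (3) gives

$$v(\lambda)+|B(\lambda')-B(\lambda)|\ge\tfrac12\{v(\lambda)+B(\lambda')\}.$$

Hence $V(\lambda,\lambda')\approx n^2\{v(\lambda)+B(\lambda')\}$. By Lemma 2(c),

$$v(\lambda)+B(\lambda')\le r(\lambda)+r(\lambda')\le3\{v(\lambda)+B(\lambda')\}.$$

Now apply Theorem 2(i). ∎

**Corollary 2.** Smoothness gives $\|Lq(\tau)\|_1\le C/n$, so $B(\lambda)\le C\lambda/n$ by Lemma 2(c).

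For the reverse bound, take $\lambda'=An$ with a constant $A\ge1$. Summing the population equations gives $\max\bar f-\min\bar f\le1/A$ at $\lambda'$. Therefore

$$B(An)\ge\underline p\Big\{\int_{\mathcal T}\inf_t\frac1n\sum_k|q_k(\tau)-t|\,d\tau-\frac1A\Big\}.$$

The integral has a positive limit, so $B(An)\ge c$ when $A$ is large. Lemma 2(c) now gives $B(\lambda)\ge c\lambda/n$ for $\lambda\le n$.

Choose $\gamma<1-|a|$. Since $\kappa\to\infty$, condition (3) holds with $\lambda'=\kappa\lambda$. Thus, with probability tending to one,

$$V(\lambda,\kappa\lambda)\approx n^2\{(n\lambda)^{-1/4}+\lambda/n\}.\qquad∎$$

**Corollary 3.** Lemma 2(c) gives $r(\kappa\lambda)\le\kappa r(\lambda)$. By Corollary 1 and Theorem 2(i), $V(\lambda,\kappa\lambda)\approx n^2r(\lambda)$ uniformly over the candidates. So $r(\hat\lambda)$ is within a power of $\log n$ of its minimum over the candidates. If $\lambda\in\Lambda$ is not a candidate, then $\lambda/\kappa$ is one, and $r(\lambda/\kappa)\le2\kappa^{1/4}r(\lambda)$. Theorem 2(i) gives the result. ∎
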